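# How Many Paths to Price at a Time to Sample Fresh Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—A content provider can control the age of information (AoI) on $N$ paths by paying selfish drivers to take detours. Li and Duan formulated this problem and stated that pricing one path at a time is optimal. We show that it is not, and we determine the worst-case loss from pricing at most $k$ paths at a time. For long-run average cost, i.i.d. arrivals and an arbitrary weight on payments, the loss factor is $(1+o(1))\,y/(1-e^{-y})$ with $y=(\ln N)/k$, uniformly in $k$. One price therefore loses a factor $(1+o(1))\ln N$, and order $\log N$ prices are necessary and sufficient for a constant factor. For any fixed cost density bounded away from zero and infinity, the factor is $\Theta((1+y)^{1/3})$. These lower bounds use a large weight on payments. In the original model, with unit weight, discounting and Markov arrivals, we count the cost above the unavoidable AoI $D$, the largest travel delay. For fixed $k$, the worst-case factor on this cost is $\Theta(D^{1/k})$. In particular, one-path pricing can lose $\Omega(N)$ per slot there.

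## I. Introduction

Navigation and review platforms depend on drivers for fresh information about roads that few people use. A driver takes a longer path only if a reward covers his private cost. The provider must therefore decide, slot by slot, which paths to reward and by how much.

Freshness is commonly measured by the AoI [2]. In symmetric broadcast networks, it is optimal to serve the user with the largest age [3]. For selfish contributors, [4] designs dynamic prices for one source, [5] analyzes rewards that are linear in the age, and [6] derives optimal mechanisms for sources with private costs. However, these works do not ask how many rewards should be on offer together.

The closest work is that of Li and Duan [1], who minimize the maximum AoI plus payments over $N$ paths. Their Proposition 3 states that it is optimal to price only the path with the largest foreseen AoI. Their multi-path algorithm rests on this reduction, and they argue that it approaches the optimum as $N$ grows. Yet the reduction discards a useful effect. Simultaneous prices sort drivers: those with low costs take long paths, while the others still sample short ones.

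Such sorting is classical in screening [7], [8], where limited menus have also been studied. In a canonical nonlinear pricing model, $k$ options lose order $1/k^2$ [9]. On a two-sided platform, $k$ out of $n$ qualities retain a tight $k/n$ fraction of the profit [10]. When demand must be learned, two options already give the optimal regret rates up to logarithmic factors [11]. However, a seller in these models may abandon an option, whereas our provider must keep returning to every path. This raises two challenges.

- *Adaptive policies:* A lower bound must cover policies that rotate their offers, react to the ages, and occasionally overpay to refresh many paths quickly.
- *No known form for the optimum:* The maximum AoI is not determined by average sampling rates. A sharp upper bound must imitate an unknown adaptive policy without losing a constant.

Our contributions are as follows. We know of no earlier bounds on the loss from limiting the number of simultaneous prices in this problem.

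- *Sharp loss factor for every $k$:* For long-run average cost, i.i.d. arrivals and an arbitrary payment weight, the worst-case factor is $(1+o(1))\,y/(1-e^{-y})$ with $y=(\ln N)/k$ (Theorem 1). The lower bound uses regular cost distributions.
- *Tight order for standard distributions:* In the same setting, the factor is $\Theta((1+y)^{1/3})$ for every fixed density between two positive constants (Theorem 2). This covers the truncated normal and logistic distributions simulated in [1].
- *Polynomial gaps in the original model:* With unit weight and fixed $k$, the worst-case factor on the cost above the unavoidable AoI $D$ is $\Theta(D^{1/k})$ (Theorem 3). In our examples, which have a long horizon and a discount factor near one, a single extra price reduces this cost from $\Omega(D^{1/k})$ to $O(1)$ per slot.

Section II presents the model. Section III constructs the hard networks, and Section IV gives matching policies. Section V treats the original unit-weight model, and Section VI concludes.

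## II. System Model and Problem Formulation

### A. Drivers' arrivals and costs

We follow [1, Sec. V]. There are $N$ non-shortest paths with integer delays $D=D_1\ge\dots\ge D_N\ge1$, which may coincide. At most one driver arrives per slot, according to a two-state Markov chain. A special case is i.i.d. arrivals with probability $\lambda\in(0,1]$.

Each driver has an independent private sensitivity $x\in[0,1]$. Its CDF $F$ is continuous and strictly increasing, with $F(0)=0$. We write $c=F^{-1}$, so that $x=c(U)$ for a uniform *quantile* $U$. We call $F$ *regular* if $x+F(x)/F'(x)$ is increasing, which is Assumption 1 of [1].

Before seeing whether a driver arrives, the provider posts prices $p_i\in[0,D_i]$. The driver takes the path maximizing $p_i-xD_i$ if this utility is nonnegative, with ties going to the smallest index. The foreseen AoI starts from $a_i(0)\ge D_i$ and evolves as

$$a_i(t+1)=\begin{cases}D_i,&\text{if path } i \text{ is sampled in slot } t,\\ a_i(t)+1,&\text{otherwise.}\end{cases}$$

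Let $a(t)=\max_i a_i(t)$. Then $a(t)\ge D$ and $a(t+1)\le a(t)+1$.

### B. Pricing at most $k$ paths at a time

A policy may use past arrivals, past choices and private coins. A *$k$-path policy* posts at most $k$ positive prices in each slot. The cost of slot $t$ is

$$V(t)=a(t)+w\cdot(\text{payment in slot }t),$$

where $w>0$ converts money into AoI. Taking infima over $k$-path policies, define

$$C_k=\inf\ \mathbb E\sum_{t<T}\rho^tV(t),\qquad J_k=\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}V(t),$$

where $\rho\in(0,1)$. The problem of [1] is $C_N$ with $w=1$, where our $T$ counts the slots of its dynamic program.

Whenever we use $J_k$, arrivals are i.i.d. and $a_i(0)=D_i$. Let $\Gamma_F(N,k)$ be the supremum of $J_k/J_N$ over the delays, $\lambda$ and $w$, and let $\Gamma(N,k)=\sup_F\Gamma_F(N,k)$. Throughout,

$$\varphi(y)=\frac{y}{1-e^{-y}},\qquad \Phi=\varphi\Big(\frac{\ln N}{k}\Big).$$

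Note that $\max\{1,y\}\le\varphi(y)\le1+y$, and that $\varphi(by)\le b\varphi(y)$ for $b\ge1$.

### C. Characterization of payments

A *sampling vector* is a vector $r\ge0$ with $|r|=\sum_ir_i\le1$. Its entry $r_i$ is the probability that an arriving driver takes path $i$. Put $r[d]=\sum_{i:D_i\ge d}r_i$, $S_i=r_1+\dots+r_i$ and $R(q)=qc(q)$. Define

$$P(r)=\sum_{d=1}^{D}R(r[d])=\sum_{i=1}^ND_i\big(R(S_i)-R(S_{i-1})\big).\tag{1}$$

The two forms agree by summation by parts. The function $P$ is nondecreasing in each coordinate, and $P(\gamma r)\le\gamma P(r)$ for $\gamma\in[0,1]$.

The next lemma is the standard payment identity of screening [7], [8]. A continuous version appears in [10, Sec. 3].

**Lemma 1.** *Under any price vector, the drivers taking the different paths form consecutive quantile intervals, starting at $0$ and in decreasing order of delay. If $r$ is the induced sampling vector, the expected payment per arriving driver is $P(r)$. Conversely, every sampling vector $r$ is induced, at expected payment $P(r)$, by random prices that vanish outside its support.*

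*Proof.* The utility $u(x)=\max\{0,\max_i(p_i-xD_i)\}$ is convex, and $u(1)=0$. The chosen delay $-u'(x)$ is nonincreasing, so it is at least $d$ exactly when $U<r[d]$, up to null sets. Integrating gives $u(x)=\sum_d(c(r[d])-x)^+$. The payment is utility plus travel cost, namely $\sum_dc(r[d])\mathbf 1\{U<r[d]\}$. Its mean is $P(r)$.

Conversely, among paths of equal delay, select one with probability proportional to $r_i$ and give it their total mass. This preserves every $r[d]$. On the remaining support, post $p_i=\sum_{d\le D_i}c(r[d])$. Path $i$ then has utility $\sum_{d\le D_i}(c(r[d])-x)$, whose terms are nonincreasing in $d$. Hence the driver chooses a delay of at least $d$ exactly when $U<r[d]$. ∎

Paths with zero price are almost surely not taken. We may therefore describe a $k$-path policy by sampling vectors with at most $k$ positive entries, which we call *$k$-sparse*.

## III. Lower Bounds for Pricing Few Paths

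### A. Two prices can beat one

Take $w=1$, $T=3$, uniform $F$, a driver in every slot, and two paths with delays $D\ge4$ and $1$. Both start at an age $A$ with $\rho^2(A-D)\ge2(1+\rho D)$. The AoI costs of slots 0 and 1 do not depend on the policy, so we omit them.

Suppose a deterministic one-path policy samples both paths in slots 0 and 1 with probability $f$. This is a product of two acceptance probabilities, so its discounted payments are at least $(1+\rho D)f^2$. Its cost is therefore at least

$$(1+\rho D)f^2+\rho^2\big(D+(1-f)(A-D)\big)\ \ge\ 1+\rho D+\rho^2D.$$

Randomizing cannot do better.

Now use $r=(\rho/2,\,1-\rho/2)$ in slot 0, and pay the full price for the remaining path in slot 1. By (1), this costs

$$1+\rho D+\rho^2D-\rho^2(D-1-2\rho)/4,$$

which is strictly less. Thus Proposition 3 of [1] fails for every discount factor. Its proof withdraws the offers on non-target paths without accounting for the samples that are lost.

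### B. A network with many delay scales

Let $N$ be sufficiently large, and let $1/\ln N\le\varepsilon\le1/4$. Suppose that, for an integer $m\ge1$ and positive constants $c_\pm$,

$$c_-u^m\le c(u)\le c_+u^m\qquad(0\le u\le1).\tag{2}$$

Put $M=\lceil\ln^3N\rceil$ and $G=\lceil N/M\rceil$. Divide the paths into groups $1,\dots,G$ of size $M$, except that the last may be smaller. Paths in group $g$ have delay $\lceil(G/g)^{m+1}\rceil$. Thus $D=G^{m+1}$, and the delay of group $g$ lies between $Dg^{-m-1}$ and $2Dg^{-m-1}$.

Let $\lambda=1$. Take $\delta\le1/G$ so small that $L=M/\delta$ satisfies $D+M\le\varepsilon L$, and set

$$w=\frac{\varepsilon L}{2(m+1)c_+D\,\delta^{m+1}\ln N}.\tag{3}$$

**Lemma 2.** *In this network, some policy has $\mathbb EV(t)\le(1+4\varepsilon)L$ in every slot.*

*Proof.* Visit the paths of each group cyclically. In every slot, give mass $\delta$ to the next path of every group. By (1) and (2), the expected payment is at most

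$$c_+\sum_g 2Dg^{-m-1}\delta^{m+1}\big(g^{m+1}-(g-1)^{m+1}\big)\le2(m+1)c_+D\delta^{m+1}\ln N.$$

After weighting, this is $\varepsilon L$.

Let $Z_g$ be the largest value of $a_i(t)-D_i$ in group $g$. It is stochastically dominated by a sum of $M$ independent geometric variables of mean $1/\delta$. Each of these is dominated by one plus an exponential variable of mean $1/\delta$. Hence

$$\mathbb Ee^{\varepsilon\delta(Z_g-M)}\le(1-\varepsilon)^{-M}\le e^{M\varepsilon(1+\varepsilon)}.$$

Summing over $g$ and applying Jensen's inequality gives

$$\mathbb E\max_gZ_g\le M+(1+\varepsilon)L+\frac{\ln G}{\varepsilon\delta}\le M+(1+2\varepsilon)L,$$

because $\ln G\le\varepsilon^2M$. Therefore $\mathbb Ea(t)\le(1+3\varepsilon)L$. ∎

This policy serves group $g$ with drivers of quantile about $g\delta$. We next show that $k$ prices can do so only slowly, and that recruiting higher quantiles costs too much.

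**Proposition 1.** *If $B\ge1$ satisfies*

$$B^{m+2}\ge2(m+1)\frac{c_+}{c_-}\frac{\Phi^2}{\varepsilon^2},\tag{4}$$

*then, in this network,*

$$\liminf_{\delta\to0}\frac{J_k}{J_N}\ \ge\ \frac{(1-\varepsilon)(1-2\varepsilon)}{1+4\varepsilon}\Big(1-\frac{1+\ln M}{\ln N}\Big)\frac{\Phi}{B}.$$

*Proof.* Give each path of group $g$ the score $1/(g+1)$. The total score $W$ satisfies

$$M(\ln N-\ln M-1)\le W\le M\ln N.\tag{5}$$

In particular, $W\ge\varepsilon^{-3}$. Call a sample of group $g$ *cheap* if the driver has $U\le Bg\delta$, and *expensive* otherwise. Fix a $k$-path policy. Let $X_t$ and $Y_t$ be the scores it collects in slot $t$ from cheap and expensive samples, respectively.

We first bound the cheap score. Condition on the past and on the posted prices. By Lemma 1, there are thresholds $0=q_0<\dots<q_l$ and groups $g_1<\dots<g_l$, with $l\le k$, such that quantiles in $(q_{j-1},q_j)$ go to group $g_j$.

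Put $z_0=0$ and $z_j=\min\{q_j/(B\delta),g_j\}$. This sequence is nondecreasing, and the cheap part of interval $j$ has length at most $B\delta(z_j-z_{j-1})$. Since $z_j\le g_j$, the conditional mean of $X_t$ is at most

$$B\delta\sum_{j=1}^l\Big(1-\frac{1+z_{j-1}}{1+z_j}\Big)\le B\delta k\big(1-N^{-1/k}\big)=\frac{B\delta\ln N}{\Phi}=:\mu.\tag{6}$$

Here we padded the $l$ ratios with ones and applied the AM–GM inequality. Their product is $1/(1+z_l)\ge1/N$.

Next we bound the expensive score. A driver is paid at least his cost, so an expensive sample of group $g$ costs at least $c_-(Bg\delta)^mDg^{-m-1}$. The payment in slot $t$ is therefore at least $\kappa Y_t$, where $\kappa=c_-(B\delta)^mD$.

Let $\tau=\lfloor(1-2\varepsilon)W/\mu\rfloor$. By (3)–(5),

$$w\kappa=\frac{\varepsilon c_-B^mL^2}{2(m+1)c_+M\ln N}\ \ge\ \frac{\Phi^2L^2}{\varepsilon B^2M\ln N}\ \ge\ \frac{W}{\varepsilon\mu^2}\ \ge\ \frac{\tau^2}{\varepsilon W}.\tag{7}$$

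If $t\ge\tau$ and $a(t)\le\tau$, then every path was sampled in slots $t-\tau,\dots,t-1$. These slots then have cheap score at least $(1-\varepsilon)W$ or expensive score at least $\varepsilon W$.

In the first case, the cheap score exceeds the sum of its conditional means by at least $\varepsilon W$. This difference is a sum of martingale differences. Its variance is at most $\tau\mu\le W$, since $0\le X_t\le1$. By Chebyshev's inequality, the first case has probability at most $1/(\varepsilon^2W)\le\varepsilon$. Applying Markov's inequality to the second case gives

$$\mathbb Ea(t)\ge\tau\Big(1-\varepsilon-\frac1{\varepsilon W}\sum_{j=t-\tau}^{t-1}\mathbb EY_j\Big).$$

Sum over $\tau\le t<T$ and add the weighted payments. Each $Y_j$ occurs in at most $\tau$ windows, so by (7) the payments cover all the negative terms. Hence

$$\mathbb E\sum_{t<T}V(t)\ge(1-\varepsilon)\tau(T-\tau).\tag{8}$$

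Thus $J_k\ge(1-\varepsilon)\tau$. Lemma 2, (5) and (6) complete the proof. ∎

## IV. Matching Policies with $k$ Prices

We now convert an arbitrary policy into a $k$-path policy. We first treat one slot and then the whole age process.

### A. Reducing one slot to $k$ prices

Equality in the AM–GM step of (6) suggests geometric thresholds. We shift them randomly, a device familiar from randomized online search [12].

> **Algorithm 1: Sparsifying a sampling vector**
>
> *Input:* $r$ and parameters $\varepsilon,\zeta,y$.
> 1. Give path $i$ the interval $I_i=(\varepsilon\zeta+(1-\varepsilon)S_{i-1},\ \varepsilon\zeta+(1-\varepsilon)S_i]$.
> 2. Draw $\theta$ uniformly from $[0,1)$. Set $u_j=\varepsilon\zeta e^{y(j-\theta)}$ for $j=0,\dots,k$.
> 3. Return $\tilde r_i=\sum_{j\ge1:\,u_j\in I_i}(u_j-u_{j-1})$.

**Lemma 3.** *Let $\varepsilon\in(0,1)$, $\zeta\in(0,1]$ and $|r|\le N\zeta/\varepsilon^3$. Put $y=\ln(N/\varepsilon^4)/k$ and $s_0=\varphi(y)/(1-\varepsilon)$. Then Algorithm 1 returns a $k$-sparse sampling vector with*

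$$\mathbb E\tilde r=r/s_0,\qquad \mathbb EP(\tilde r)\le\big(P(r)+DR(\zeta)\big)/s_0.$$

*Proof.* Each of $u_1,\dots,u_k$ contributes to at most one entry, so $\tilde r$ is $k$-sparse.

The point $u_j$ has density $1/(yu)$ on $(\varepsilon\zeta e^{y(j-1)},\varepsilon\zeta e^{yj}]$. For $j=1,\dots,k$, these ranges partition $(\varepsilon\zeta,N\zeta/\varepsilon^3]$, which contains every $I_i$. Since $u_j-u_{j-1}=(1-e^{-y})u_j$,

$$\mathbb E\tilde r_i=\int_{I_i}\frac{1-e^{-y}}{y}\,du=\frac{r_i}{s_0}.$$

The sum defining $\tilde r[d]$ telescopes, so

$$\tilde r[d]\le\varepsilon\zeta+(1-\varepsilon)r[d]\le\max\{\zeta,r[d]\}\le1.$$

Thus $\tilde r$ is a sampling vector, and

$$\mathbb ER(\tilde r[d])\le\frac{r[d]}{s_0}\,c\big(\max\{\zeta,r[d]\}\big)\le\frac{R(r[d])+R(\zeta)}{s_0}.$$

Summing over $d$ proves the payment bound. ∎

### B. Imitating a policy on a slower clock

The next proposition assumes a weaker payment bound than Lemma 3 provides. We will use this slack in Theorem 2.

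**Proposition 2.** *Let arrivals be i.i.d., $1/N\le\varepsilon\le1/4$, $s>1$ and $K\ge1$. Suppose that for every $\zeta\in(0,1]$ and every sampling vector $r$ with $|r|\le N\zeta/\varepsilon^3$, some random $k$-sparse sampling vector $\tilde r$ satisfies*

$$\mathbb E\tilde r=r/s,\qquad \mathbb EP(\tilde r)\le Ks\big(P(r)+DR(\zeta)\big).\tag{9}$$

*Then $J_k\le Ks(1+\varepsilon)^3(1+13\varepsilon)J_N$.*

*Proof.* Fix any policy $\pi$ with finite average cost $J$. At most one path is sampled per slot, so $J\ge N$. Set

$$\ell=\lceil\varepsilon J\rceil\le2\varepsilon J,\qquad \zeta=\frac{\varepsilon}{\lambda J},\qquad Q=\min\{1,N\zeta/\varepsilon^3\}.$$

*Step 1: The additive term in (9) is small.* If path 1 is sampled $\nu$ times in $T$ slots, then $\sum_{t<T}a_1(t)\ge T^2/(2(\nu+1))$ by Cauchy–Schwarz. Jensen's inequality gives $\liminf_T\mathbb E\nu/T\ge1/(2J)$. In particular, $\lambda\ge1/(2J)$, so $\zeta\le1$.

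Since $P(r)\ge DR(r_1)\ge Dc(\zeta)(r_1-\zeta)$, the payments of $\pi$ show that

$$J\ge wDc(\zeta)\Big(\frac1{2J}-\lambda\zeta\Big)\ge\frac{wDc(\zeta)}{4J}.$$

Consequently,

$$w\lambda DR(\zeta)\le4\varepsilon J.\tag{10}$$

*Step 2: Removing repeated samples.* Divide time into epochs of $\ell$ slots. Let $\pi'$ run a private copy of $\pi$ and use its sampling vector, after setting to zero the entries of paths already sampled in the current epoch.

A real sample is reported to the copy. If none occurs, the copy's outcome is drawn from its law conditional on not sampling a retained path. The copy then has exactly the law of $\pi$.

Whenever the copy samples a path, that path has really been sampled in the same epoch. So ages rise by at most $\ell-1$, and expected payments do not rise. Thus $\pi'$ has average cost at most $(1+\varepsilon)J$ and takes at most $N$ samples per epoch.

*Step 3: Slowing the clock.* Our $k$-path policy runs a copy of $\pi'$ in *virtual* slots. Each virtual slot occupies one or more real slots, as follows.

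> **Algorithm 2: Executing a virtual slot with vector $r$**
> 1. If $|r|\le Q$, use a fresh $\tilde r$ from (9) in each real slot. Stop when a sample occurs. After a slot without a sample, stop with probability $(1-\lambda|r|)/(s-\lambda|r|)$.
> 2. If $|r|>Q$, toss a coin with heads probability $\lambda|r|$. On tails, post zero prices for a geometric number of slots with mean $s$. On heads, apply (9) afresh to $Qr/|r|$ in each slot until a sample occurs.
> 3. Report the sampled path, if any, to the copy. If there is none, draw the copy's arrival indicator from its conditional law.

In both cases, the virtual slot samples path $i$ with probability $\lambda r_i$. The copy therefore has the law of $\pi'$.

Let $h_n\ge1$ be the duration of virtual slot $n$. Given the entire virtual trajectory, the durations are independent geometric variables. Their means $\bar h_n$ equal $s$, except after heads, when $\bar h_n=s/(\lambda Q)\ge s$.

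Heads occurs at most $N$ times per epoch. It can occur only if $Q<1$, and then $N/(\lambda Q)=\varepsilon^2J\le\varepsilon\ell$. Every epoch therefore satisfies

$$\sum_{n\in\text{epoch}}\bar h_n\le(1+\varepsilon)s\ell.\tag{11}$$

Put $h_n=\bar h_n=1$ for $n<0$, so that (11) also holds for negative epochs.

*Step 4: Bounding the AoI.* Let $a_i'(n)$ and $a'(n)$ denote the virtual ages. When virtual slot $n$ begins, the real age of path $i$ is $D_i$ plus the last $a_i'(n)-D_i$ durations. Every duration is at least one, so the real maximum age is at most $\sum_{j=n-a'(n)}^{n-1}h_j$.

A geometric variable $h$ with mean $\bar h$ has $\mathbb E[h(h-1)/2]\le\bar h^2$. Given the virtual trajectory, the expected real AoI cost during virtual slot $n$ is thus at most

$$\bar h_n\sum_{j=n-a'(n)}^{n}\bar h_j\le(1+\varepsilon)s\,\bar h_n\big(a'(n)+2\ell\big).$$

The inequality holds because the sum meets at most $a'(n)/\ell+2$ epochs.

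Outside the first epoch, $a'(n)$ exceeds the mean of $a'$ over the preceding epoch by at most $2\ell$. Let $n_0$ be a multiple of $\ell$. Using (11) again, the expected real AoI cost of the first $n_0$ virtual slots is at most

$$(1+\varepsilon)^2s^2\sum_{n<n_0}\big(\mathbb Ea'(n)+4\ell\big)+O(1),\tag{12}$$

where the last term does not depend on $n_0$.

*Step 5: Bounding the payments.* Condition on the past and on the vector $r$ of virtual slot $n$. Let $\gamma=1$ in case 1 of Algorithm 2, and $\gamma=Q/|r|$ in case 2. The expected number of real slots that use (9) is $s/\gamma\le\mathbb Eh_n$. Since $P(\gamma r)\le\gamma P(r)$, the expected payment is at most

$$Ks^2\lambda P(r)+Ks\lambda DR(\zeta)\,\mathbb Eh_n.$$

Here $\lambda P(r)$ is the copy's expected payment. Combine this bound with (10)–(12) and $4\ell\le8\varepsilon J$. The total expected cost of the first $n_0$ virtual slots is then at most

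$$Ks^2(1+\varepsilon)^2(1+13\varepsilon)Jn_0+o(n_0).$$

Finally, given $T$, let $n_0$ be the least multiple of $\ell$ that is at least $(1+\varepsilon)T/s$. The durations stochastically dominate independent geometric variables of mean $s$. So these $n_0$ virtual slots cover the first $T$ real slots, except with probability exponentially small in $T$. The cost of $T$ real slots is always $O(T^2)$, so the exceptional event is negligible. Divide by $T$, let $T\to\infty$, and take the infimum over $\pi$. ∎

### C. The worst-case loss

We can now combine the two propositions.

**Theorem 1.** *Consider long-run average cost with i.i.d. arrivals and an arbitrary payment weight. As $N\to\infty$, uniformly in $1\le k\le N$,*

$$\Gamma(N,k)=\Big(1+O\Big(\frac{\ln\ln N}{\ln N}\Big)\Big)\frac{\ln N}{k\,(1-N^{-1/k})}.$$

*The lower bound holds with a driver in every slot and a regular distribution $F(x)=x^{1/m}$, where $m$ depends on $N$.*

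*Proof.* The main term is $\Phi$. Let $\varepsilon=1/\ln N$.

For the upper bound, Lemma 3 gives (9) with $s=s_0$ and $K=1$. Moreover,

$$s_0\le\Big(1+\frac{4\ln\ln N}{\ln N}\Big)\frac{\Phi}{1-\varepsilon}.$$

Now apply Proposition 2.

For the lower bound, take $F(x)=x^{1/m}$. It is regular because $x+F(x)/F'(x)=(m+1)x$, and it satisfies (2) with $c_\pm=1$. Put $B=1+\varepsilon$. Condition (4) holds for all large $m$, so Proposition 1 applies. ∎

In this setting, one price loses a factor $(1+o(1))\ln N$, and $k\sim\ln N$ prices lose $e/(e-1)+o(1)$. The worst-case factor tends to one exactly when $k/\ln N\to\infty$.

The distribution in Theorem 1 becomes steeper as $N$ grows. The loss remains unbounded for standard fixed distributions, but it grows more slowly.

**Theorem 2.** *In the setting of Theorem 1, fix $F$ with a density between two positive constants on $[0,1]$. For all sufficiently large $N$ and all $1\le k\le N$,*

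$$\Gamma_F(N,k)=\Theta\Big(\Big(1+\frac{\ln N}{k}\Big)^{1/3}\Big),$$

*with constants depending only on $F$.*

*Proof.* Condition (2) holds with $m=1$ and $c_-\le1\le c_+$. Take $\varepsilon=1/4$. Proposition 1 with $B=(64\Phi^2c_+/c_-)^{1/3}$ gives the lower bound.

For the upper bound, we pay more in exchange for a faster clock. Take $s_0=\Theta(\Phi)$ from Lemma 3, and now put $B=s_0^{2/3}$. Given $r$ and $\zeta$ as in Proposition 2, write $r=r'+r''$, where $r'$ has partial sums $\min\{S_i,1/B\}$. Generate $\tilde r$ as follows.

- With probability $1/2$, apply Lemma 3 to $Br'$ with $\zeta'=\min\{1,B\zeta\}$. This is allowed because $|Br'|\le\min\{1,B|r|\}\le N\zeta'/\varepsilon^3$.
- With probability $Br_i''/(2s_0)$, return the $i$th unit vector. These probabilities sum to at most $1/2$.
- Otherwise return zero.

Then $\mathbb E\tilde r=r/s$ with $s=2s_0^{1/3}$. By (2), the first branch contributes at most

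$$\frac{c_+}{c_-}\frac{B^2}{2s_0}\big(P(r)+DR(\zeta)\big)$$

to $\mathbb EP(\tilde r)$. The second contributes

$$\frac{B}{2s_0}\sum_d\Big(r[d]-\frac1B\Big)^+\le\frac{B^2}{2s_0}\sum_dr[d]^2\le\frac{B^2}{2s_0c_-}P(r).$$

Since $B^2/s_0=s/2$, condition (9) holds with $K=c_+/c_-$. Proposition 2 gives the upper bound. ∎

**Remark 1.** Lemma 2 holds in each slot, and (8) holds for every finite horizon, uniformly over policies. The lower bounds of both theorems therefore also hold for $C_k/C_N$, when $T$ is large and $\rho$ is then taken close enough to one.

## V. Tight Bounds in the Unit-Weight Model

Unbounded ratios of total cost require large weights. Indeed, a provider can draw a path according to $r$ and offer its full price. This reproduces the age process while paying at most $D\le a(t)$ per slot, so $C_1\le(1+w)C_N$.

However, total cost includes the AoI $D$, which no policy can avoid and which cancels in additive guarantees such as that of [1]. We therefore consider the *avoidable cost per slot*

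$$E_k=\frac{C_k}{\sum_{t<T}\rho^t}-D\ \ge0.$$

**Theorem 3.** *Let $w=1$ and $k\ge1$.*

*(a) For every network, cost distribution, Markov arrival chain, initial state, horizon and discount factor, $E_k\le D^{1/k}E_N$.*

*(b) For every sufficiently large $D$ (depending on $k$), there is a network with largest delay $D$, $D/3\le N\le D$ paths, regular $F$, a driver in every slot and $a_i(0)=D_i$, such that*

$$E_{k+1}\le11(k+1)^4\qquad\text{and}\qquad E_k\ge\frac{D^{1/k}}{432(k+1)^4}$$

*whenever $T$ is sufficiently large and $\rho^T\ge1/2$.*

*Proof.* (a) Split the paths into at most $k$ consecutive classes, within each of which the delays differ by a factor of at most $D^{1/k}$. Given a policy's vector $r$, select one path per class with probability proportional to $r_i$, and give it the mass of its class.

The new vector is $k$-sparse and has mean $r$. The joint law of arrivals and ages is therefore unchanged. The partial sums at class boundaries are also unchanged, so by the second form of (1), payments grow by a factor of at most $D^{1/k}$. The claim follows because $a(t)\ge D$.

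(b) Put $\delta=1/(k+1)$, $\varepsilon=\delta^2/12$ and $b=\lfloor(D/2)^{1/k}\rfloor$. For large $D$, we have $b\ge\max\{2,D^{1/k}/3\}$ and $2b^k\le D\le3b^k$.

The network has one path of delay $D$ and groups $g=0,\dots,k$. Group $g$ has delay $d_g=b^{k-g}\le D/2$ and contains

$$M_g=\lfloor(1-2\varepsilon)\delta(D-d_g)\rfloor$$

paths. Hence $D/3\le N\le D$ for large $D$. Define the cost distribution by

$$R(q)=\frac1\Lambda\sum_{g=0}^kb^{g-k}\big((q-g\delta)^+\big)^2,\tag{13}$$

where $\Lambda\in[\delta^2,2]$ makes $R(1)=1$. The derivative $R'$ is continuous and strictly increasing, with $R'(0)=0$. So $c(q)=R(q)/q$ is an increasing bijection of $[0,1]$. Its inverse $F$ is regular, since $x+F(x)/F'(x)=R'(F(x))$.

*A policy with $k+1$ prices.* Visit each group cyclically. Give mass $(1-\varepsilon)\delta$ to the next path of each group $g\ge1$. Give mass $\delta$ to the longest path with probability $\varepsilon$, and otherwise give it to the next path of group 0.

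The cumulative mass through group $g$ is at most $(g+1)\delta$, and $R((g+1)\delta)\le2b^{g-k}/\delta^2$. By (1), each group contributes at most $2/\delta^2$ to the expected payment. The longest path contributes $\varepsilon DR(\delta)\le3\varepsilon\le1$.

The expected age of the longest path is at most $D+1/(\varepsilon\delta)$. In group $g$, the largest age minus $d_g$ is dominated by a sum $Z_g$ of $M_g$ independent geometric variables with success probability $(1-\varepsilon)\delta$. We have

$$\mathbb EZ_g\le(1-\varepsilon)(D-d_g),\qquad \operatorname{Var}Z_g\le(D-d_g)/\delta.$$

Apply $(v-z)^+\le v^2/(4z)$ with $v=Z_g-\mathbb EZ_g$ and $z=\varepsilon(D-d_g)$. This gives $\mathbb E(Z_g+d_g-D)^+\le1/(4\varepsilon\delta)$. In every slot, therefore,

$$\mathbb EV(t)-D\le\frac2{\delta^3}+1+\frac1{\varepsilon\delta}+\frac1{4\varepsilon\delta^2}\le\frac{11}{\delta^4}.$$

*Every policy with $k$ prices.* Write $\langle X\rangle=T^{-1}\sum_{t<T}\mathbb EX(t)$. We prove that

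$$\langle V-D\rangle\ge b\delta^4/72.\tag{14}$$

If $\langle a-D\rangle\ge\varepsilon^2D$, this follows from $D\ge2b$. Otherwise, by Markov's inequality, $a(t)\le(1+\varepsilon)D$ in an expected fraction at least $1-\varepsilon$ of the slots. Let

$$\tau_g=\lfloor(1+\varepsilon)D\rfloor-d_g+1\le(1+2\varepsilon)(D-d_g)+1.$$

For each such slot $t\ge\tau_g$, all $M_g$ paths of group $g$ were sampled in the preceding $\tau_g$ slots. A sample lies in at most $\tau_g$ of these windows. For large $D$ and $T$, the average mass given to group $g$ is thus at least

$$\Big(1-\varepsilon-\frac{\tau_g}T\Big)\frac{M_g}{\tau_g}\ge(1-6\varepsilon)\delta.\tag{15}$$

In any slot, let $\sigma_g$ be the total mass of groups $0,\dots,g$ minus $(g+1)\delta$, and put $\sigma_{-1}=0$. By (15), $\langle\sigma_g\rangle\ge-6\varepsilon$, so $\sum_{g=0}^k\langle\sigma_g\rangle\ge-\delta/2$.

With only $k$ prices, in each slot some group $j$ receives no mass. Then $\sigma_j-\sigma_{j-1}=-\delta$, so $\sum_g|\sigma_g|\ge\delta$. Since $2\sigma^+=|\sigma|+\sigma$, we obtain $\sum_g\langle\sigma_g^+\rangle\ge\delta/4$. As $\sigma_k\le0$, some $g<k$ has $\langle\sigma_g^+\rangle\ge\delta^2/4$.

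For this $g$, (1) and (13) give

$$P(r)\ge d_gR\big((g+1)\delta+\sigma_g\big)\ge\frac b2(\sigma_g^+)^2.$$

By Jensen's inequality, the average payment is at least $b\delta^4/32$. This proves (14).

Finally, $V(t)-D\ge0$ and all discount weights lie in $[1/2,1]$. Hence $E_k\ge b\delta^4/144\ge D^{1/k}\delta^4/432$. ∎

**Corollary 1.** *In the instances of Theorem 3(b) with $k=1$, every one-path policy exceeds the optimal cost by $\Omega(N)$ per discounted slot. Its total cost ratio stays bounded away from one as $N\to\infty$.*

*Proof.* We have $E_1\ge D/6912$, $E_N\le176$ and $N\le D$. ∎

The multi-path algorithm of [1] is a one-path policy, so in general it does not approach the true optimum as paths are added. Theorem 2 of [1] compares that algorithm with the restricted one-path program. We make no claim about that comparison.

## VI. Conclusion

We have determined how much a provider can gain by pricing several paths together. For average cost with i.i.d. arrivals and an arbitrary payment weight, a limit of $k$ prices costs a worst-case factor asymptotic to $\ln N/(k(1-N^{-1/k}))$. For a fixed cost density between two positive constants, the factor has the order of the cube root of this quantity. In the unit-weight model of Li and Duan, the worst-case factor on avoidable cost is $\Theta(D^{1/k})$ for fixed $k$.

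Two questions remain open. The upper bounds in Theorems 1 and 2 use i.i.d. arrivals, and we do not know whether they extend to Markov arrivals. We have also not determined the worst-case total cost ratio of one-path pricing at unit weight, which our results place in $(1,2]$.
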